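# The Memory–Backlog Tradeoff in Cup Games with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cup game on $n$ cups, a filler adds up to $1-\varepsilon$ units of water per step, and an emptier removes up to one unit from one cup. The optimal height of the fullest cup, or backlog, is $\Theta(\log n)$ against an adaptive filler. It drops to $\Theta(\log\log n)$ when some or all of the emptier's moves are hidden from the filler. In a system whose arrivals react to its service decisions, however, those moves cannot be hidden.

We study fillers that see every move of the emptier but have only $S$ bits of memory. We also leak to them, in each step, $b$ arbitrary bits about the entire history. For every fixed $\varepsilon\in(0,1/2]$, we prove that the optimal backlog that can be guaranteed with high probability at each step is
$$\Theta\big(\min\{\log n,\ \log\log n+\log(S+2)+b\}\big).$$
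A single algorithm attains this bound for all $S$ and $b$, without knowing either and in games of unbounded length. In particular, for fixed $\varepsilon$, a polylogarithmic-space filler that sees every move is asymptotically no stronger than an oblivious one. Resource augmentation is necessary: when $\varepsilon=0$, a logarithmic-space filler forces backlog $\Omega(\log n)$ without any leaked bits.

## 1 Introduction

The *cup game* is played on $n$ initially empty cups. In every step the *filler* divides at most $1-\varepsilon$ units of water among the cups, where $\varepsilon\ge0$ is the *resource augmentation*. The *emptier* sees this, and either skips its turn or removes up to one unit from one cup. The *backlog* is the largest amount of water in any cup. The game is a basic model for processor scheduling and for the deamortization of data structures [1, 10, 11].

Always emptying the fullest cup gives backlog $O(\log n)$, and no algorithm does better against an adaptive filler [1, 11]. Against an oblivious filler, randomization gives the optimal bound $O(\log\log n)$ with high probability [4, 10]. In games of polynomial length this holds even for $\varepsilon=0$ [14, 15].

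**Cup games with feedback.** Bender and Kuszmaul [5] observed that in most applications the filler is not oblivious, because the work that is served determines the work that arrives next. They asked whether the right backlog under such cyclic feedback is $\log n$, $\log\log n$, or something between the two. For $\varepsilon\ge1/\operatorname{polylog}n$, they proved a bound of $O(\log\log n)$ against an *elevated adaptive filler*, which sees only the cups holding more than 3 units.

Their algorithm depends on hiding which of the low cups it has served. As they point out, this excludes some of the most natural feedback. A thread knows that it has been scheduled, however short its queue was, and it can react at once.

If nothing is hidden, then some other limit on the filler is needed. The adaptive lower bound suggests one. In that construction the filler keeps track of the cups that the emptier has not yet touched, which takes $n$ bits. We ask how the backlog depends on the amount that the filler can remember.

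**An adaptive adversary with bounded memory.** Let $S,b\ge0$ be integers. An ***$(S,b)$-filler*** has a memory state in $\{0,1\}^S$ and is assisted by an *informant*. At the start of step $t$ it receives two things:

- the emptier's move in step $t-1$, meaning the name of a cup or "skip";
- a $b$-bit message from the informant. The message is an arbitrary function of the entire history, including all fills and all of the emptier's past coin tosses.

The filler's pour and its new state are arbitrary functions of these inputs, its old state, and $t$. The filler and the informant also share an unlimited read-only random string. There are no limits on computation.

Every oblivious filler is a $(0,0)$-filler. Arrivals that depend arbitrarily on the last $w$ service decisions form an $(O(w\log n),0)$-filler. The informant can answer questions about the current fills, or can try to steer the filler toward the cups that are doing worst.

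**Our results.** For fixed $\varepsilon$, we determine the optimal backlog for all $S$ and $b$. Each doubling of the filler's memory is worth a constant amount of backlog, and so is each additional leaked bit per step. Thus every order of growth between $\log\log n$ and $\log n$ is the answer to the question of [5] for some amount of feedback.

For example, consider a polylogarithmic-space program that sees every move. Suppose that in every step it can also read the fills of $O(1)$ cups of its choice, to within $1/\operatorname{polylog}n$. For fixed $\varepsilon$, our algorithm holds this program to backlog $O(\log\log n)$.

The algorithm keeps no secrets. Each of its moves shows the filler about $\log n$ bits, and that many bits chosen by the informant would be enough to force backlog $\Omega(\log n)$. Moreover, a filler that is short of memory can try to store information in the cups and recover it from the emptier's responses. The algorithm has to make its own moves useless for these purposes.

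Our adversary is incomparable with the elevated one, which sees less but remembers everything. Our $O(\log\log n)$ bound requires constant $\varepsilon$, whereas that of [5] allows $\varepsilon=1/\operatorname{polylog}n$. We show that the latter range is impossible against a filler with logarithmic memory and one leaked bit per step.

**Related work.** Ben-Eliezer, Onak and Silwal [3] study streaming algorithms against adaptive adversaries with little memory. Their model is close to ours with $b=0$, and their space bounds grow exponentially with the adversary's memory. Jasińska, J. Kuszmaul and Lee [13] study a cup game in which it is the emptier whose information is limited.

Several of our ingredients have antecedents.

- Serving a cup with probability proportional to its latest pour goes back, to our knowledge, to Dietz and Raman [10].
- Kuszmaul [15] analyzes backlog by showing that an oblivious filler cannot predict a set of full cups. We need an exponentially strong form of this property against a fully adaptive filler.
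- Our audits are related to proactive resampling [7, 8] and to its aligned variant, landmark resampling [12].
- Our union bound over transcripts is in the spirit of the computation-paths method [2].

**Paper outline.** Section 2 presents the Lottery-and-Audit Algorithm, and Section 3 explains its design. Sections 4–7 prove the following theorem. Throughout, logarithms are base 2, $n$ is sufficiently large, and hidden constants are absolute unless we say otherwise.

**THEOREM 1.1.** *Let $1/\log n\le\varepsilon\le1/2$. There is an emptying algorithm, depending only on $n$ and $\varepsilon$, with the following properties.*

*(a) Against every filler, the backlog is always $O(\log n)$.*

*(b) For all $S$ and $b$, every $(S,b)$-filler, and every step $t$, with probability $1-2^{-\Omega(\log^2n)}$ the backlog after step $t$ is*
$$O\Big(\log(S+2)+\frac{b+1}{\varepsilon^2}+\frac{\log\log n}{\varepsilon}\Big).$$

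Section 8 proves the lower bounds.

**THEOREM 1.2.** *Let $0\le\varepsilon\le1/2$, and fix $S$, $b$ and an emptying algorithm. Each of the following backlogs is reached by some $(S,b)$-filler, after some fixed step, with probability greater than $1/n$.*

*(a) $\Omega(\min\{\log n,\ \log\log n+\log(S+2)+b\})$.*

*(b) If $S\ge2\log n$: $\Omega(\min\{\log n,\ b/\varepsilon+\log(1/\varepsilon)\})$, which is read as $\Omega(\log n)$ when $\varepsilon=0$.*

Define the *optimal backlog* to be the infimum of all $B$ for which some emptier guarantees $\Pr[\text{backlog after step }t>B]\le1/n$, for all $(S,b)$-fillers and all $t$.

**COROLLARY 1.3.** *For every fixed $\varepsilon\in(0,1/2]$, the optimal backlog is $\Theta(\min\{\log n,\ \log\log n+\log(S+2)+b\})$, with constants depending only on $\varepsilon$.*

We do not determine the exact dependence on $\varepsilon$. For $b\ge1$ and $S\ge2\log n$, the theorems show that it is polynomial in $1/\varepsilon$ until the backlog reaches $\log n$, but they leave a gap between $b/\varepsilon$ and $b/\varepsilon^2$. For $b=0$, our lower bound is only logarithmic in $1/\varepsilon$.

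## 2 The Lottery-and-Audit Algorithm

### 2.1 Algorithm overview

**Reserves and tickets.** The algorithm splits the fill of cup $j$ into a real *reserve* $x_j\ge0$ and a whole number of *tickets*. A ticket is a unit of water that the emptier has decided to remove. To *issue a ticket* to a cup is to move one unit from its reserve to its tickets. The emptier removes only tickets, so each removal takes exactly one unit.

**Rounds.** A step is *quiet* if no tickets remain at its end. A *round* begins after a quiet step and ends with the next quiet step. The *age* of step $t$ is $t-s$, where $s$ is the last quiet step before $t$. The *gain* of a cup is the water poured into it so far in the current round, minus the water removed from it so far in that round.

**Hot and cold cups.** Cups are normally *cold*, and cold cups obtain tickets through a lottery. If an inspection finds that a cold cup has a large reserve, then the cup *ignites* and becomes *hot*. A hot cup obtains one ticket for each unit of water that it receives. It stays hot until the round ends or until it is audited.

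### 2.2 The algorithm in detail

Set
$$m=\lceil\log n\rceil,\qquad D=\lceil100m^2/\varepsilon\rceil .$$
Let $c_j(t)$ be the water poured into cup $j$ in step $t$, and let $x_j(t)$ be the reserve at the end of step $t$. We regard the game as having also run at all steps $t\le0$, with no water poured. Those steps are quiet. All ties are broken by cup index.

**Audits.** For $i=0,\dots,m$, an *$i$-epoch* is an interval of steps $(p2^iD,\,(p+1)2^iD]$ with $p\in\mathbb Z$. Its *list* consists of the $\min\{2^i,n\}$ cups that receive the most water during it. The next $i$-epoch contains $2^i$ multiples of $D$, and at those steps the cups on the list are audited one at a time, in index order.

---

**Algorithm 1** Step $t$ of the Lottery-and-Audit Algorithm

Let $a$ be the age of step $t$, and let $\theta_t=3+\min\{\log a,\,m\}$.

1. **Pour.** Add $c_j(t)$ to each reserve $x_j$. Issue a ticket to a hot cup if the total water poured into it after the step of its latest ignition has just reached a new positive integer.

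2. **Lottery.** Draw at most one winner $I_t$, with $\Pr[I_t=j]=c_j(t)/(1-\varepsilon/2)$. If the winner is cold and its reserve is at least 1, issue it a ticket. In that case the lottery *pays*.

3. **Inspection.** *Sample* each cup $j$ independently with probability $\min\{1,m^2c_j(t)\}$. A cup is *overdue* if it has received at least 1 unit since it was last inspected or audited. Inspect every sampled cup and every overdue cup. Each inspected cold cup with $x_j\ge\theta_t$ ignites: it becomes hot and is issued 3 tickets.

4. **Audits.** If $D$ divides $t$, perform the scheduled audits, at most one for each $i$. An audited cup is issued $\lfloor x_j\rfloor$ tickets and becomes cold.

5. **Service.** Among the cups holding tickets, if any, choose one with the largest gain and remove one of its tickets. If no tickets remain, make all cups cold.

---

## 3 Technical Overview

**Short rounds suffice.** Within a round, Stage 5 acts like the greedy algorithm, and the threshold $\theta_t$ is logarithmic in the age. If recent rounds have length at most $L$, the backlog is therefore $O(\log L)$.

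**A long round needs many ignitions.** The lottery and the hot cups together generate tickets at rate about $1-\varepsilon/2$ at most, and audits are rare. A round can last $L$ steps only if it contains $\Omega(\varepsilon L)$ ignitions. Cups seldom climb far against the lottery. Hence many of the ignited cups must have had high reserves already when the round began.

**No prescribed set of cups is high.** An adaptive filler can create many high cups. We show that it cannot choose in advance which cups they will be: for a fixed set $A$ and a fixed step, the probability that all of $A$ is high is exponentially small in $|A|$.

The lottery alone would not ensure this, since the filler could retry each cup of $A$ until it got lucky. Retrying consumes water, and so it attracts an audit. The audits leave each cup only polylogarithmically many attempts that can matter at any given time.

**A long round would describe such a set.** Fix the coins tossed during a round. The round can then be replayed from the filler's memory at its start, $b+O(1)$ bits per step, and $O(\log\log n)$ bits per ignition. The replay names the ignited cups. Once $L$ is large compared with $S$, there are too few descriptions for any of them to be likely to name a set of high cups.

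This argument dictates the form of the algorithm. The winner of the lottery depends only on the pour and on fresh coins, so naming it costs nothing. Ignitions occur at random inspections, so an ignited cup can be identified by its position in a short list of samples. Service is decided by gains, which the replay can compute without knowing the fills.

## 4 Bounding the Backlog

This section holds deterministically against every filler. Set
$$T_0=2^{m+1}D,\qquad L_{\max}=\lceil n(m+4)/\varepsilon\rceil+1 .$$
Both are polynomial in $n$. Any $T_0$ consecutive steps contain a complete $m$-epoch, and hence an audit of every cup.

**PROPOSITION 4.1.** *Let $L\ge1$ be an integer. If every step in $[t-T_0-L_{\max},\,t]$ has age at most $L$, then the backlog after step $t$ is at most $3\log L+9$.*

We first bound the reserves.

**LEMMA 4.1.** *Reserves are never negative. If $\theta_u\le\theta$ for all $u\in(t-T_0,t]$, then every reserve is less than $\theta+1$ from the end of Stage 3 of step $t$ to the end of that step.*

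*Proof.* Ignition requires a reserve of at least 3. While a cup is hot, its reserve equals its reserve just after ignition plus a number in $[0,1)$. The lottery and the audits issue only tickets that the reserve can cover. So reserves stay nonnegative.

Fix a cup, and start from an audit of it during steps $t-T_0,\dots,t-1$. Let $x$ be its reserve, and let $d$ be the water it has received since its last inspection or audit. After each Stage 3 we have $d<1$. We claim that, after each Stage 3 and at the end of each step,
$$x\le\theta+d\ \text{ if the cup is cold},\qquad x<\theta\ \text{ if it is hot}.$$

This holds after an audit, and it is preserved when a hot cup becomes cold. Pouring into a cold cup preserves $x\le\theta+d$ and leaves $d<2$. If the cup is then inspected and does not ignite, we have $x<\theta$. If it ignites, its reserve drops below $\theta-1$, and so stays below $\theta$ while it is hot. The claim follows, and it gives $x<\theta+1$. ∎

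Since $\theta_u\le m+3$ always, an audit issues at most $m+3$ tickets.

**LEMMA 4.2.** *Every round has at most $L_{\max}$ steps.*

*Proof.* After a quiet step, the total amount of water is less than $n(m+4)$ by Lemma 4.1. Each step that is not quiet removes a full unit, and so lowers the total by at least $\varepsilon$. ∎

The rest of the proof is the averaging argument for the greedy algorithm [1, 11], applied to gains.

*Proof of Proposition 4.1.* Let $s$ be the last quiet step before $t$, and put $X=\log L+4$. By Lemmas 4.1 and 4.2, all reserves are below $X$ during Stage 5 of steps $s,\dots,t$. During the round, the fill of cup $j$ is $x_j(s)$ plus its gain. A cup with gain at least $X$ at Stage 5 therefore holds a ticket. Whenever such a cup exists, the cup that is served has the largest gain of all cups.

Let $H_k$ be the $k$-th harmonic number. We show by induction on the step that, up to step $t$, every set $B$ of $k\le L$ cups has average gain at most
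$$X+1+H_L-H_k .$$
This holds when the round starts. It always holds for $k=L$, because at most $L$ units are poured in steps $s+1,\dots,t$.

Now let $k<L$. If no cup of $B$ has gain at least $X$ just before service, there is nothing to prove. Otherwise a cup $j$ of largest gain is served. If $j\in B$, the total gain of $B$ does not increase in this step. If $j\notin B$, the average gain of $B$ is at most that of $B\cup\{j\}$ just before service. By induction, this is at most
$$X+1+H_L-H_{k+1}+\tfrac1{k+1}=X+1+H_L-H_k .$$

Taking $k=1$, every fill is at most $2X+H_L\le3\log L+9$. ∎

## 5 Bounding the Probability that a Given Set Is High

This section also holds against every filler, including a fully adaptive one. We condition on the filler's randomness. The pour in step $t$ is then determined by the emptier's coins in earlier steps, and stopping times refer to those coins.

We use Ville's inequality: a nonnegative supermartingale that starts at 1 ever reaches $z$ with probability at most $1/z$.

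Fix an integer $h\ge5$, and set
$$W=2(m+1)D,\qquad \rho=(2m+1)\,W\,e^{-\varepsilon(h-4)} .$$

**PROPOSITION 5.1.** *For every filler, every step $s$, and every fixed set $A$ of cups,*
$$\Pr[\,x_j(s)\ge h\text{ for all }j\in A\,]\le\rho^{|A|}.$$

We compare each reserve with a simpler process. Define
$$Z_j(t)=\sum_{u\le t}\mathbf 1[j\text{ is cold at the start of step }u]\,\big(c_j(u)-\mathbf 1[I_u=j]\big).$$
Say that cup $j$ *surges from* step $\tau$ if $Z_j(v)-Z_j(\tau)\ge h-4$ for some $v\ge\tau$.

**LEMMA 5.1.** *Let $\tau_1,\dots,\tau_k\in\{0,1,\dots,\infty\}$ be stopping times, and let $j_i$ be a cup determined at time $\tau_i$. The probability that all $\tau_i$ are finite, the cups $j_i$ are distinct, and each $j_i$ surges from $\tau_i$, is at most $e^{-\varepsilon(h-4)k}$.*

*Proof.* Order the pairs $(\tau_i,j_i)$ by time, breaking ties by $i$. Discard a pair if its cup occurs in an earlier pair. An undiscarded pair is *live* in step $u$ if $\tau_i<u$ and $Z_{j_i}(v)-Z_{j_i}(\tau_i)<h-4$ for all $v\in[\tau_i,u)$.

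Let $B_u$ be the set of cups that belong to live pairs and are cold at the start of step $u$. Put $\gamma_u=\sum_{j\in B_u}c_j(u)$. Both are determined before the lottery of step $u$. Define
$$M_t=\prod_{u=1}^t\exp\big(\varepsilon(\gamma_u-\mathbf 1[I_u\in B_u])\big).$$
Since $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon/2)$, the conditional expectation of the $u$-th factor is
$$e^{\varepsilon\gamma_u}\Big(1-\frac{\gamma_u(1-e^{-\varepsilon})}{1-\varepsilon/2}\Big)\le e^{\varepsilon\gamma_u}(1-\varepsilon\gamma_u)\le1 .$$
So $M_t$ is a supermartingale. On the event in the lemma it eventually reaches $e^{\varepsilon(h-4)k}$. Ville's inequality completes the proof. ∎

An *$r$-mark* of cup $j$ is a step at which the total water poured into $j$ after step $r$ reaches a new positive integer.

**LEMMA 5.2.** *If $r<v$ and $x_j(v)\ge\max\{x_j(r),1\}+h-1$, then $j$ surges from one of its $r$-marks in $(r,v]$.*

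*Proof.* Let $u$ be the last step in $[r,v]$ such that $u=r$ or $x_j(u)<1$. Then $u<v$ and $x_j(v)-x_j(u)\ge h-1$.

Every step in $(u,v]$ ends with $x_j\ge1$. In those steps, therefore, $j$ is not audited, and every lottery that it wins while cold pays.

In a step that $j$ begins cold, $x_j$ changes by the same amount as $Z_j$, less 3 if $j$ ignites. Over steps that $j$ begins hot, within a single hot spell, $Z_j$ is constant and $x_j$ rises by less than 1 in total. Every such spell, except possibly one in progress at time $u$, is preceded by its own ignition in $(u,v]$. Hence
$$Z_j(v)-Z_j(u)\ge x_j(v)-x_j(u)-1\ge h-2 .$$

In particular, $j$ receives at least 1 unit in $(u,v]$, so it has an $r$-mark there. Let $\tau$ be the first one. The cup receives less than 2 units in $(u,\tau]$, so $Z_j(v)-Z_j(\tau)\ge h-4$. ∎

The next lemma is the reason for the audits.

**LEMMA 5.3.** *For every step $s$ there is a family of at most $2m+1$ epochs, depending only on $s$, with the following property. Each cup $j$ is on the list of some epoch in the family, the resulting audit occurs at a step $r\le s$, and $j$ receives at most $W$ units in $(r,s]$.*

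*Proof.* For $i=0,\dots,m$, let
$$t_i=2^iD\big(\lfloor s/(2^iD)\rfloor-1\big).$$
Thus $(t_i,\,t_i+2^iD]$ is the last $i$-epoch completed by step $s$. We have $s-t_0<2D$. For $i<m$, the difference $t_i-t_{i+1}$ is $2^iD$ or $2\cdot2^iD$, so the interval $(t_{i+1},t_i]$ consists of one or two $i$-epochs.

The family consists of these epochs together with the $m$-epoch that ends at $t_m$. Its members tile an interval ending at $t_0$. The audits resulting from each member are completed by step $s$.

Given $j$, choose the latest member whose list contains $j$. One exists, because the list of an $m$-epoch contains every cup. The resulting audit occurs after that member ends.

If $j$ is not on the list of an $i$-epoch, then $2^i$ other cups receive at least as much water during that epoch, so $j$ receives at most $D$ units. There are at most $2m$ later members. Thus $j$ receives at most $2mD+2D=W$ units between its audit and step $s$. ∎

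*Proof of Proposition 5.1.* Consider a cup $j$, an epoch $P$ in the family of Lemma 5.3, and an integer $i\in[1,W]$. Let $\tau(j,P,i)$ be the $i$-th $r$-mark of $j$, where $r$ is the step of the audit of $j$ that results from $P$. Set it to $\infty$ if there is no such audit or no such mark. This is a stopping time.

An audit at step $r$ leaves $x_j(r)<1$. If $x_j(s)\ge h$, then Lemmas 5.2 and 5.3 show that $j$ surges from $\tau(j,P,i)$ for some $P$ and $i$. There are at most $((2m+1)W)^{|A|}$ ways to choose a pair $(P,i)$ for every $j\in A$. Apply Lemma 5.1 to each choice and take a union bound. ∎

## 6 Bounding the Length of a Round

We now use the limits on the filler. For a sufficiently large absolute constant $C$, set
$$h=\Big\lceil C\Big(\frac{b+1}{\varepsilon^2}+\frac{\log m}{\varepsilon}\Big)\Big\rceil,\qquad k=S+2m^24^h,\qquad L=\lceil28k/\varepsilon\rceil .$$
Note that $L\le29k/\varepsilon$ and $1/\varepsilon\le m$. These parameters appear only in the analysis.

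**PROPOSITION 6.1.** *Suppose that $2h\le m$ and $S\le n$. For every $(S,b)$-filler and every $s\ge0$, the probability that step $s$ is quiet and none of the steps $s+1,\dots,s+L$ is quiet is $2^{-\Omega(m^2)}$.*

Assume these hypotheses for the rest of the section. They imply $L\le\operatorname{poly}(n)$. Fix $s$ and the filler's random string. Call steps $s+1,\dots,s+L$ the *window*, and call the window *busy* if the event in the proposition occurs.

Call the window *typical* if the following four statements hold.

- **(T1)** The number of lotteries in the window won by cold cups is at most $k+w/(1-\varepsilon/2)$, where $w$ is the water poured into cold cups during the window.
- **(T2)** There are at most $2m^2L$ samples in the window, and at most $k$ in its first $4^h$ steps.
- **(T3)** Every cup that is inspected in a step of the window is sampled in that step.
- **(T4)** Fewer than $k$ cups $j$ have both $x_j(s)<h$ and $x_j(v)\ge2h$ for some step $v$ in the window.

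**LEMMA 6.1.** *The window is typical with probability $1-2^{-\Omega(m^2)}$.*

*Proof.* (T1) The number of cold wins minus $w/(1-\varepsilon/2)$ is a sum of $L$ martingale differences, each of absolute value at most 1. By Azuma's inequality, it exceeds $k$ with probability at most $e^{-k^2/(2L)}\le e^{-\varepsilon k/58}\le e^{-m^2/29}$.

(T2) If $N_t$ is the number of samples in step $t$, then $\mathbb E[2^{N_t}\mid\text{past}]\le e^{m^2}$. By Markov's inequality, $\ell$ given steps contain more than $2m^2\ell$ samples with probability at most $(e/4)^{m^2\ell}$. Take $\ell=L$ and $\ell=4^h$.

(T3) If this fails, there are a cup $j$ and a step $u\in[s-T_0,\,s+L)$ such that, after step $u$, cup $j$ receives at least 1 unit without being sampled. For fixed $j$ and $u$, the process
$$\mathbf 1[j\text{ is not sampled in }(u,v]]\cdot\exp\Big(m^2\sum_{t\in(u,v]}c_j(t)\Big)$$
is a supermartingale in $v$, because $(1-\min\{1,z\})e^z\le1$ for $z\ge0$. Ville's inequality and a union bound give failure probability at most $n(T_0+L)e^{-m^2}$.

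(T4) The window contains at most $L$ $s$-marks, counted over all cups. Order them by step and then by cup. The $i$-th mark is a stopping time, and its cup is determined at that time. By Lemma 5.2, each cup counted in (T4) surges from one of these marks. By Lemma 5.1, the failure probability is at most
$$\binom Lk e^{-\varepsilon(h-4)k}\le\big(2^{29/\varepsilon}e^{-\varepsilon(h-4)}\big)^k\le2^{-k}. \qquad ∎$$

Let $\alpha$ be $m+1$ times the number of multiples of $D$ in the window. The window contains at most $\alpha$ audits, and
$$\alpha(m+3)\le(L/D+1)(m+1)(m+3)\le0.58k+2m^2\le k. \tag{6.1}$$

**LEMMA 6.2.** *A busy typical window contains at least $4k$ ignitions. Order them by step and then by cup. Among the first $4k$, there are ignitions of $k$ distinct cups $j$ with $x_j(s)\ge h$.*

*Proof.* At the end of step $s$ there are no tickets and no hot cups. A ticket is removed in every step of the window, so at least $L$ tickets are issued during it.

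Stage 1 issues at most as many tickets as there are units of water poured into hot cups. By (T1), Stages 1 and 2 together issue at most
$$\frac{(1-\varepsilon)L}{1-\varepsilon/2}+k\le(1-\varepsilon/2)L+k$$
tickets. By (6.1), the audits issue at most $k$. Ignitions therefore issue at least $\varepsilon L/2-2k\ge12k$ tickets, so there are at least $4k$ ignitions.

Consider the first $4k$. By (T2) and (T3), at most $k$ occur in the first $4^h$ steps. Since no step of the window is quiet, a cup must be audited between any two of its ignitions. So at most $\alpha\le k$ of the ignitions repeat an earlier cup.

This leaves at least $2k$ ignitions of distinct cups at ages greater than $4^h$. At those ages $\theta_t\ge2h+3$, since $2h\le m$. Each of these cups therefore had reserve at least $2h$ at the end of the step before its ignition. By (T4), at least $k$ of them have $x_j(s)\ge h$. ∎

We next show that these $k$ cups have a short description. Implement Stages 2 and 3 using fresh uniform random reals, so that the winner and the samples in each step are functions of those reals and of the pour. Let $\omega$ denote the reals used during the window. It is independent of the history through step $s$.

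**LEMMA 6.3.** *There are a fixed set $\Xi$ of transcripts, with*
$$\log|\Xi|\le k\Big(7+\frac{29(b+1)}\varepsilon+4\log\frac{40m^2}\varepsilon\Big),$$
*and a decoder that maps each pair $(\xi,\omega)$, with $\xi\in\Xi$, either to failure or to a set $A(\xi,\omega)$ of $k$ cups. If the window is busy and typical, then for some $\xi\in\Xi$ the decoder succeeds and $x_j(s)\ge h$ for all $j\in A(\xi,\omega)$.*

*Proof.* A transcript has five parts.

1. The filler's memory state after step $s$, and the emptier's move in step $s$. There are $2^S(n+1)\le2^k$ possibilities.

2. For each step of the window, the informant's message and a bit saying whether the lottery pays. There are $2^{(b+1)L}$ possibilities.

3. For each of the $\alpha$ audit opportunities, the cup audited, if any, and the number of tickets issued. By (6.1), there are at most $((n+1)(m+4))^\alpha\le2^{2(m+3)\alpha}\le2^{2k}$ possibilities.

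4. The positions of the first $4k$ ignitions in the list of all samples in the window, ordered by step and then by cup. This is a subset of $\{1,\dots,2m^2L\}$, so there are $\binom{2m^2L}{4k}\le(40m^2/\varepsilon)^{4k}$ possibilities.

5. A choice of $k$ of those $4k$ ignitions. There are at most $2^{4k}$ possibilities.

Multiplying gives the bound on $|\Xi|$.

The decoder replays the window. It maintains the filler's memory, the emptier's last move, all ticket counts and gains, the set of hot cups, and the water that each hot cup has received since igniting. It does not need the reserves. Part 1 supplies the first two items. The others start at zero or empty, since step $s$ is quiet.

In each step, the decoder proceeds as follows.

- It computes the pour and the filler's new state from the old state, the last move, and the message in Part 2. This determines Stage 1.
- It computes the winner from $\omega$ and the pour. Part 2 then determines Stage 2.
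- It computes the samples from $\omega$ and the pour. Part 4 then determines the ignitions in Stage 3.
- It reads Stage 4 from Part 3.
- It performs Stage 5, which depends only on ticket counts and gains.

On reaching the $4k$-th ignition, the decoder stops and outputs the cups selected by Part 5. It fails if it cannot complete this procedure or does not obtain $k$ distinct cups.

In a busy typical window, (T2) and (T3) ensure that the true execution has a transcript in $\Xi$. By induction on the steps, the replay of that transcript agrees with the true execution until the decoder stops. Choose Part 5 to select the cups of Lemma 6.2. ∎

*Proof of Proposition 6.1.* Fix $\xi$ and condition on $\omega$. If the decoder succeeds, then $A(\xi,\omega)$ is a fixed set of $k$ cups, while the distribution of the reserves at step $s$ is unchanged. By Proposition 5.1, all cups in this set have $x_j(s)\ge h$ with probability at most $\rho^k$. By Lemma 6.3 and a union bound,
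$$\Pr[\text{the window is busy and typical}]\le|\Xi|\,\rho^k .$$

Since $1/\varepsilon\le m$, we have $W=O(m^4)$. Therefore
$$\frac{\log|\Xi|}k=O\Big(\frac{b+1}\varepsilon+\log m\Big),\qquad\log\frac1\rho\ge\varepsilon(h-4)-O(\log m),$$
with constants that do not depend on $C$. For $C$ sufficiently large, $|\Xi|\rho^k\le2^{-k}\le2^{-m^2}$. Lemma 6.1 completes the proof. ∎

## 7 Proof of Theorem 1.1

*Proof of Theorem 1.1.* By Lemma 4.2, every step has age at most $L_{\max}$. Proposition 4.1 then gives backlog $O(\log L_{\max})=O(\log n)$, which proves (a).

For (b), take $h$, $k$ and $L$ as in Section 6. If $2h>m$ or $S>n$, the bound follows from (a), so assume otherwise.

Suppose that some step in $[t-T_0-L_{\max},\,t]$ has age greater than $L$. Then the window following some step $s\ge0$ in $[t-T_0-2L_{\max},\,t]$ is busy. There are only $\operatorname{poly}(n)$ choices of $s$, however large $t$ is. By Proposition 6.1, the probability of this event is $2^{-\Omega(m^2)}$.

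Otherwise Proposition 4.1 applies, and the backlog is at most
$$3\log L+9=O\big(\log(S+2)+h+\log m\big).$$
This is the claimed bound. ∎

## 8 Lower Bounds

Fix an arbitrary emptier and $0\le\varepsilon\le1/2$. The *balance* of a cup is the total water poured into it minus the number of times the emptier has chosen it. The fill is always at least the balance.

### 8.1 Using memory

The first proposition is the classical construction [1, 4, 10, 11], with its use of memory made explicit.

**PROPOSITION 8.1.** *For $2\le N\le n$, an $(N,0)$-filler achieves backlog $(H_N-1)/2$ with certainty. A $(0,0)$-filler achieves it with probability at least $1/N!$.*

*Proof.* Start with $N$ active cups. For $k=N,\dots,2$, divide $1-\varepsilon$ units equally among the $k$ active cups. Then deactivate one of them, namely the emptier's choice if that cup is active. The last active cup is never chosen, and it receives $(1-\varepsilon)(H_N-1)$ units.

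The active set takes $N$ bits to store. A $(0,0)$-filler can instead deactivate the cups in random order, which is consistent with the rule with probability at least $1/N!$. ∎

### 8.2 Using leakage

When $\varepsilon$ is small, the filler can wait for a long message by returning water to each cup that the emptier chooses.

**PROPOSITION 8.2.** *Let $b,d\ge1$ be integers with $4^d\le n$, and put $r=\lceil4d/b\rceil$. Suppose that $\varepsilon(r-1)\le1/16$, and that either $r=1$ or $S\ge4d$. Then an $(S,b)$-filler achieves backlog at least $d/8-1$ with certainty.*

*Proof.* Use $4^d$ cups, and divide time into *blocks* of $r$ steps. During each block the informant sends the names of two cups, which takes $4d$ bits. The filler stores the partial message if $r>1$. In the last step of the block, it pours $(1-\varepsilon)/2$ into each named cup. In each earlier step, it pours $1-\varepsilon$ into the cup that the emptier has just chosen, if any.

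Measure balances just before the emptier's move in the last step of each block. Between consecutive measurements there are $r$ moves, and the first $r-1$ are refunded. So a block adds at least $1/4$ to each named cup, costs at most one cup a full unit, and causes further losses totaling at most $\varepsilon(r-1)\le1/16$.

The informant maintains a set of *survivors*, initially all $4^d$ cups. In a phase with $a$ survivors, it pairs them up and names one pair in each of $a/2$ blocks. At most $a/2$ survivors suffer a full-unit loss. The further losses total at most $a/32$, so at most $a/4$ survivors lose more than $1/8$ through them. Hence at least $a/4$ survivors gain at least $1/8$, and $a/4$ of these survive to the next phase.

After $d$ phases some balance is at least $d/8$. The final move lowers it by at most 1. ∎

### 8.3 Using only the emptier's moves

The last construction shrinks a pool of cups at random. Kuszmaul [15] used a shrinking pool with an oblivious filler, in very long games, against monotone memoryless emptiers. Here the filler watches one cup and drops it at a moment when it is low. This defeats every emptier in polynomially many steps.

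**PROPOSITION 8.3.** *Let $S\ge2\log n$, and suppose that $N=\lfloor\min\{n,1/\varepsilon\}^{1/15}\rfloor$ exceeds a sufficiently large constant. Then for some $(S,0)$-filler and some step, the backlog after that step exceeds $B=(\ln N)/40$ with probability greater than $1/n$.*

*Proof.* Suppose not. Put $P=N^5$ and $T=N^7$, so that $\varepsilon T\le N^{-8}$ and $T^2/n\le1/N$.

**The filler.** Start with $N$ active cups, and run phases $k=N,\dots,2$. In each step of phase $k$, divide $1-\varepsilon$ units equally among the $k$ active cups. A *pass* consists of $\lfloor k/2\rfloor$ steps, and so gives each active cup between $1/4$ and $1/2$ units. Let $v_j(p)$ be the balance of cup $j$ after $p$ passes of the phase, and let $\mu(p)$ be the average balance of the active cups.

The read-only string specifies a uniformly random active cup $J$ and an independent uniform $R\in\{0,\dots,P-1\}$ for the phase. The phase ends after pass $\tau$, the first $p\in(R,P]$ with
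$$v_J(p)\le v_J(R)+1/16 .$$
If there is no such pass, set $\tau=P$ and call $(J,R)$ *stuck*. Cup $J$ is then deactivated.

The construction takes at most $T$ steps. The filler stores only $k$, the time elapsed in the phase, and the number of times that $J$ has been chosen since pass $R$ ended. These fit in $2\log n$ bits.

**Analyzing one phase.** We claim that in each phase
$$\mathbb E[\mu(\tau)-v_J(\tau)]\ge1/20. \tag{8.1}$$

Consider the *extended run*, in which this phase continues for all $P$ passes and the filler then stops pouring. Couple it with the real run, so that the two agree through pass $\tau$, and define $v_j(p)$ and $\mu(p)$ in the extended run. Conditional on the extended run, $J$ and $R$ are still uniform and independent.

The extended run is also produced by an $(S,0)$-filler. By our assumption, with probability at least $1-T/n$, no balance exceeds $B$ after any of its steps. Call this event $G$.

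In each step, the total balance of the active cups decreases by at most $\varepsilon$. On $G$, each deactivated cup left with balance at most $B$, so every active balance lies in $[-1-NB,\,B]$. This interval has length at most $N^2$.

If $(j,R)$ and $(j,R')$ are both stuck and $R<R'$, then $v_j(R')>v_j(R)+1/16$. Thus, on $G$, each cup is stuck for at most $16N^2+1$ values of $R$.

The difference $v_J(R+1)-v_J(R)$ is a number in $[1/4,1/2]$ minus an integer, so its absolute value is at least $1/4$. If $(J,R)$ is not stuck, then
$$v_J(\tau)\le\min\{v_J(R),v_J(R+1)\}+\frac1{16}\le\frac{v_J(R)+v_J(R+1)}2-\frac1{16}.$$
The difference $v_J(\tau)-\frac12(v_J(R)+v_J(R+1))$ is at most $N^2$ on $G$, and at most $2T$ always. Its expectation is therefore at most
$$-\frac1{16}+\frac{(N^2+1)(16N^2+1)}P+\frac{(2T+1)T}n=-\frac1{16}+O(1/N).$$

Since $J$ is uniform and $\tau\ge R+1$,
$$\mathbb E\Big[\frac{v_J(R)+v_J(R+1)}2\Big]=\mathbb E\Big[\frac{\mu(R)+\mu(R+1)}2\Big]\le\mathbb E[\mu(\tau)]+\varepsilon T .$$
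Together these prove (8.1) for large $N$.

**Combining the phases.** Deactivating $J$ changes the active average by $(\mu(\tau)-v_J(\tau))/(k-1)$. All other decreases in the average total at most $\varepsilon T$. By (8.1), the last active cup ends with expected balance at least $H_{N-1}/20-\varepsilon T\ge2B-\varepsilon T$. Our assumption bounds the same expectation by $B+T^2/n$. For large $N$ this is a contradiction. ∎

*Proof of Theorem 1.2.* It suffices to obtain each summand separately, truncated at $\log n$. We may ignore a summand that is bounded by a constant, since the $\log\log n$ bound dominates it.

Proposition 8.1, with the largest $N$ satisfying $N!<n$, gives $\Omega(\log\log n)$. With $N=\min\{S,n\}$, it gives $\Omega(\log\min\{S,n\})$. Proposition 8.2, with $d=\lfloor\min\{b/4,(\log n)/2\}\rfloor$ and hence $r=1$, gives $\Omega(\min\{b,\log n\})$. This proves (a).

Now let $S\ge2\log n$. For $b\ge1$, apply Proposition 8.2 with $d=\lfloor\min\{b/(64\varepsilon),(\log n)/2\}\rfloor$. Then $4d\le S$ and $\varepsilon(r-1)\le4d\varepsilon/b\le1/16$, so we obtain $\Omega(\min\{b/\varepsilon,\log n\})$. Proposition 8.3 gives $\Omega(\min\{\log(1/\varepsilon),\log n\})$, including when $\varepsilon=0$. This proves (b). ∎

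Corollary 1.3 follows from Theorem 1.1 and Theorem 1.2(a).
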